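# Lower bounds for additive drift estimation for a discretely observed multidimensional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary reversible diffusion in $\mathbb R^d$ is recorded at times $0,\Delta,\dots,n\Delta=T$. The first component of its drift is additive, with Hölder regularity $\alpha\ge1$. The other components and the diffusion matrix are unknown. For small $\Delta$, the first component can be estimated at the one-dimensional rate $T^{-2\alpha/(2\alpha+1)}$. We show that the curse of dimensionality returns for larger $\Delta$. We fix bounds on the ellipticity, the stationary density and the spectral gap, but not on the derivatives of the nuisance coefficients. For $d\ge5$, the minimax squared risk on the unit cube is then at least of order $T^{-2\alpha/(2\alpha+1)}+\Delta^\alpha n^{-4\alpha/(d-4)}$, even if the whole drift is additive. An explicit estimator reaches $T^{-2\alpha/(2\alpha+1)}+\Delta^\alpha\ln^{2\alpha}(e/\Delta)$ in every dimension. Suppose instead that a given number of derivatives of all coefficients are uniformly bounded, and that only the first component has to be additive. The second term of the lower bound then persists, raised to a power which does not depend on $d$. In both settings, the exponent of the minimax rate at fixed $\Delta$ is $O(1/d)$.

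**Running title:** Lower bounds for additive drifts

**Key words:** Additive model, Curse of dimensionality, Discrete sampling, Drift, Minimax risk, Reversible diffusions.

## 1 Introduction

We study a stationary and reversible solution, with values in $\mathbb R^d$, of

$$dX_t=b(X_t)dt+\Sigma(X_t)dW_t. \tag{1}$$

The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, and $T=n\Delta$. We want to recover the component $b_1$ on $K=[0,1]^d$, knowing that it is a sum of $d$ functions of one variable, each of regularity $\alpha$.

In regression, additive functions are estimated at the one-dimensional rate (Stone (1985)). Schmisser (2013) obtains the analogue for (1), extending the scalar results of Hoffmann (1999) and Comte *et al.* (2007). When $n\Delta^2=O(1)$, her penalized least squares estimator has risk of order at most

$$T^{-2\alpha/(2\alpha+1)}+\Delta . \tag{2}$$

Her argument treats one component at a time, so it uses no additivity of $b_2,\dots,b_d$ or of $\Sigma$. Oga and Koike (2024) cover compositional drifts with neural networks and prove a lower bound for the main term. Their upper bound has the same remainder $\Delta$.

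One may expect this remainder to be a mere defect of the Euler contrast. In parametric models, higher order expansions weaken the condition on $\Delta$ at will (Kessler (1997)). For reflected scalar diffusions with a smooth diffusion coefficient, the squared risk at fixed $\Delta$ is of order $n^{-2\alpha/(2\alpha+5)}$ (Gobet *et al.* (2004)). Consistency at fixed $\Delta$ is also known in a multidimensional model (Nickl (2024)). These works leave open whether an additive drift keeps a dimension-free rate when $\Delta$ is not small.

We show that it does not. In a class which bounds the size of the diffusion matrix but not the derivatives of the nuisance coefficients, the remainder in (2) can be lowered to $\Delta^\alpha$, up to a logarithm (Theorem 1). No higher power of $\Delta$ is valid in all dimensions, even for fully additive drifts (Theorem 2). For $\Delta=n^{-a}$, the critical value is therefore $a=2/(2\alpha+3)$. When all coefficients are uniformly smooth and only $b_1$ is required to be additive, a fixed power of $\Delta$ is still unavoidable (Theorem 3). The hard models have

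$$b_1(x)=-x_1+x_2+c(x_3),$$

so the only unknown part of $b_1$ is one function of one variable.

The lower bounds rest on a rapidly varying phase, hidden in the nuisance coefficients. At the sampling times this phase looks like independent noise, whatever its speed. The speed nevertheless enters the drift through the Itô formula, and we arrange that changing it adds $c(x_3)$ to $b_1$. Randomizing a nuisance function on cells too small to contain two observations is an idea of Ritov and Bickel (1990) and Robins and Ritov (1997). We also use the fact, familiar from errors-in-variables models, that noise erases a frequency at which its characteristic function vanishes.

Section 2 defines the classes of models and Section 3 the approximation spaces. The estimator and the three theorems are in Section 4. Section 5 constructs the examples behind the lower bounds. Section 6 and the Appendix contain the proofs.

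## 2 Model and assumptions

Throughout, $0<\Delta\le1$ and $T\ge2$. We write $A=\Sigma\Sigma^*$, $\pi$ for the stationary density and $P_t$ for the semigroup. The norms of $L^2(K)$ and $L^2(\pi)$ are $\|\cdot\|$ and $\|\cdot\|_\pi$. The divergence of a matrix is taken row by row, and $(e_j)$ is the canonical basis.

Fix $\alpha\ge1$, $M\ge1$ and $r=\lceil\alpha\rceil$. For $g:\mathbb R\to\mathbb R$, let $|g|_\alpha$ be the sum of $|g(0)|$, of the Lipschitz constant of $g$, and of the Hölder constant of $g^{(r-1)}$ with exponent $\alpha-r+1$.

**Assumption 1.** *The functions $b$ and $\Sigma$ are Lipschitz, $b$ is $C^1$, $A$ is $C^2$, and $\limsup_{|x|\to\infty}\langle b(x),x\rangle/|x|<0$. The variable $X_0$ has a positive $C^2$ density $\pi$ such that $\operatorname{div}(A\pi)=2b\pi$.*

**Assumption 2.**

*(i) $M^{-1}I\le A\le MI$.*

*(ii) $\pi\ge1/M$ on $K$, and $\pi(x)\le Me^{-|x|/M}$ on $\mathbb R^d$.*

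*(iii) $\|P_tf\|_\pi\le e^{-t/M}\|f\|_\pi$ whenever $\int f\pi=0$.*

**Assumption 3.** *$b_1(x)=\sum_{j=1}^db_{1,j}(x_j)$, with $|b_{1,j}|_\alpha\le M$.*

Assumptions 1 and 2(i) imply Assumptions 1–5 of Schmisser (2013), with $V=-\frac12\ln\pi$. In particular the process is stationary and reversible (Kent (1978); Schmisser (2013), Proposition 1). Assumption 1 is qualitative: its constants may vary from one model to another.

We consider three classes.

- $\mathcal C$ is the set of models satisfying Assumptions 1–3.
- $\mathcal C^{add}\subset\mathcal C$ consists of the models in which every component of $b$ is additive.
- For an integer $q\ge1$, $\mathcal C^q\subset\mathcal C$ consists of the models in which $b(0)$ and all derivatives of $b$ and $\Sigma$ of orders $1,\dots,q$ are bounded by $M$, and $\langle b(x),x\rangle\le M-|x|^2/M$.

The minimax risk over a class $\mathcal G$ is

$$\mathscr R(\mathcal G)=\inf_{\hat b}\sup_{\mathcal G}\mathbb E\|\hat b-b_1\|^2 .$$

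The letter $C$ denotes constants depending only on $\alpha,d,M,q$.

**Proposition 1.** *Under Assumptions 1–2, the following bounds hold.*

*(i) For Lipschitz $f$ and $y>0$,*

$$\mathbb E\big(f(X_t)-f(X_0)\big)^2\le Mt\int|\nabla f|^2\pi,\qquad \mathbb P(|X_t-X_0|_\infty>y)\le4d\,e^{-y^2/(2Mt)}.$$

*(ii) Let $\zeta_k=F((X_{k\Delta+t})_{0\le t\le1})$ take values in a Euclidean space, and let $\bar\zeta$ be the average of $\zeta_0,\dots,\zeta_{n'-1}$, where $n/2\le n'\le n$. Then*

$$\mathbb E|\bar\zeta-\mathbb E\zeta_0|^2\le\frac{C\,\mathbb E|\zeta_0|^2}{T},\qquad \mathbb E|\bar\zeta-\mathbb E\zeta_0|^4\le\frac{C\sup|F|^4}{T^2}.$$

## 3 Approximation spaces

Divide $[0,1]$ into $N$ equal cells. Consider the continuous functions which are polynomials of degree at most $r$ on each cell. We extend such a function to $[-1/N,1+1/N]$ by continuing its first and last pieces, and then to $\mathbb R$ by constants, preserving continuity. Let $S_N$ be the space of sums $f(x)=\sum_jf_j(x_j)$ of such functions. An element of $S_N$ is determined by its restriction to $K$.

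**Proposition 2.** *Under Assumptions 2–3, every $f\in S_N$ satisfies*

$$\sup_{\mathbb R^d}f^2\le CN\|f\|^2,\qquad\int|\nabla f|^2\pi\le CN^2\|f\|^2.$$

*Moreover, there is $f_N\in S_N$ with $|f_N|\le C$ on $\mathbb R^d$ and $|f_N-b_1|\le CN^{-\alpha}$ on $[-1/N,1+1/N]^d$.*

Let $\mathbf s$ be the column vector formed by a basis of $S_N$ which is orthonormal in $L^2(K)$, and let $\mathbf s_K=\mathbf s\mathbb 1_K$. The first inequality gives $|\mathbf s(x)|^2\le CN$.

## 4 Drift estimation

### 4.1 Notations

Set $\lambda=\ln(e/\Delta)$, $J=\lceil\alpha\lambda\rceil$ and $m=2J+1$. Define weights $(w_j)$ and $(p_j)$ by

$$w(z)=\sum_{j=0}^mw_jz^j=\Big(\frac{1+z}2\Big)^m,$$

$$p(z)=\sum_{j=0}^{m-1}p_jz^j=\sum_{i=0}^J\frac1{2i+1}\Big(\frac{1-z}2\Big)^{2i}\Big(\frac{1+z}2\Big)^{2J-2i}.$$

**Proposition 3.** *We have $\sum_j|p_j|\le C$ and, for $0<z<1$,*

$$\Big|p(z)\frac{1-z}{-\ln z}-w(z)\Big|\le2^{-m}.$$

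Let $Y_k=(X^1_{(k+1)\Delta}-X^1_{k\Delta})/\Delta$, $n'=n-m+1$, and

$$\hat\Gamma=\frac1{n'}\sum_{k=0}^{n'-1}\mathbf s_K(X_{k\Delta})\sum_jw_j\,\mathbf s(X_{(k+j)\Delta})^*,\qquad \hat y=\frac1{n'}\sum_{k=0}^{n'-1}\mathbf s_K(X_{k\Delta})\sum_jp_jY_{k+j}.$$

With a large constant $C_1=C_1(\alpha,d,M)$, take

$$N=\Big\lfloor\min\big\{T^{1/(2\alpha+1)},\,(C_1\lambda\sqrt\Delta)^{-1}\big\}\Big\rfloor .$$

The estimator is $\hat b=\mathbf s^*\hat\Gamma^{-1}\hat y$ if $N\ge1$, $m\Delta\le1$ and the smallest singular value of $\hat\Gamma$ is at least $1/(4M)$. Otherwise $\hat b=0$.

This is a moment estimator in the spirit of Hansen and Scheinkman (1995), built from a linear multistep formula with past values as instruments. Ruzayqat *et al.* (2026) use instrumental variables for diffusions observed with measurement noise.

### 4.2 Risk of the estimator

**Theorem 1.** *For all $d\ge1$ and $\alpha\ge1$,*

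$$\sup_{\mathcal C}\mathbb E\|\hat b-b_1\|^2\le C\Big(T^{-2\alpha/(2\alpha+1)}+\Delta^\alpha\ln^{2\alpha}(e/\Delta)\Big).$$

### 4.3 Lower bounds

**Theorem 2.** *Let $d\ge5$ and $\alpha\ge1$. There are $M_0$ and $n_0$, depending only on $\alpha$ and $d$, such that for $M\ge M_0$, $n\ge n_0$ and $2/n\le\Delta\le1$,*

$$\mathscr R(\mathcal C^{add})\ge C^{-1}\Big(T^{-2\alpha/(2\alpha+1)}+\big(\Delta\,n^{-4/(d-4)}\big)^\alpha\Big).$$

**Theorem 3.** *Let $d\ge5$, $\alpha\ge1$ and $q\ge1$. There are $M_0$ and $n_0$, depending only on $\alpha,d,q$, such that for $M\ge M_0$, $n\ge n_0$ and $2/n\le\Delta\le1$,*

$$\mathscr R(\mathcal C^q)\ge C^{-1}\big(\Delta\,n^{-4/(d-4)}\big)^{(q+2)\max(\alpha,\,q+4)}.$$

### 4.4 The critical sampling interval

Let $\Delta=n^{-a}$ with $0\le a<1$, and set

$$\beta(a)=\min\Big\{\frac{2\alpha(1-a)}{2\alpha+1},\ \alpha a\Big\}.$$

The two terms are equal at $a=2/(2\alpha+3)$. Substituting in Theorems 1 and 2 gives the following result.

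**Corollary 1.** *For $d\ge5$, $M\ge M_0(\alpha,d)$ and $n$ large,*

$$C^{-1}n^{-\beta(a)-4\alpha/(d-4)}\le\mathscr R(\mathcal C^{add})\le\mathscr R(\mathcal C)\le Cn^{-\beta(a)}\ln^{2\alpha}n .$$

*If $a>2/(2\alpha+3)$, both risks are of exact order $T^{-2\alpha/(2\alpha+1)}$. If $a<2/(2\alpha+3)$ and $d$ is large enough, they exceed this order by a positive power of $n$.*

Thus $\beta(a)$ is the best exponent valid in all dimensions for these two classes. In comparison, the condition $n\Delta^2=O(1)$ means $a\ge1/2$, and the remainder in (2) is dominated by the main term only for $a\ge2\alpha/(4\alpha+1)$.

**Remark 1.** The constant in front of $\Delta$ in (2) depends on the Lipschitz constants of $b$ and $\Sigma$. Theorem 3 with $q=1$ covers bounds of this kind. Over $\mathcal C^1$, the remainder cannot be replaced in all dimensions by $\Delta^{\alpha'}$ with $\alpha'>3\max(\alpha,5)$. To see this, take $a>0$ small and then $d$ large.

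## 5 Examples

### 5.1 Functions of an Ornstein–Uhlenbeck process

Let $d\ge5$ and $D=d-4$, and write $z'=(z_5,\dots,z_d)\in\mathbb R^D$. Let $Z$ be the stationary solution of

$$dZ^1_t=(-Z^1_t+Z^2_t)dt+dW^1_t-dW^2_t,\qquad dZ^j_t=-jZ^j_tdt+dW^j_t\quad(j\ge2).$$

Then $Z^1+Z^2,Z^2,\dots,Z^d$ are independent Ornstein–Uhlenbeck processes with rates $1,\dots,d$. So $Z$ is reversible with spectral gap 1. We denote its generator by $L$, its drift by $-Bz$, its diffusion matrix by $A_0=\Sigma_0\Sigma_0^*$ and its density by $\gamma$.

Given smooth functions $\psi,u$ on $\mathbb R^d$ and $c$ on $\mathbb R$, put

$$\Phi(z)=z+\Theta(z),\qquad\Theta=\big(\psi,\ (L+1)\psi-c(z_3+u),\ u,\ 0,\dots,0\big). \tag{3}$$

By direct substitution, $L\Phi_1=-\Phi_1+\Phi_2+c(\Phi_3)$. Hence, if $\Phi$ is a diffeomorphism, $X=\Phi(Z)$ is a reversible diffusion with

$$b_1(x)=-x_1+x_2+c(x_3), \tag{4}$$

whatever $\psi$ and $u$ are.

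### 5.2 A hidden phase with two speeds

Fix $\chi_0\in C^\infty(\mathbb R)$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. In any dimension, set $\chi(y)=\prod_i\chi_0(y_i)$. For a small constant $\kappa>0$, let

$$\ell=\kappa\sqrt\Delta\,n^{-2/D},\qquad R=\ell^{-1/2}.$$

We use two choices of a wavelength $h$ and an amplitude $\delta$:

$$\text{(I)}\quad h=\kappa\ell,\ \ \delta=\kappa^3h^\alpha;\qquad\qquad\text{(II)}\quad h=\kappa\ell^{q+2},\ \ \delta=\kappa h^{\max(\alpha,q+4)}.$$

For $\xi\in[0,2\pi)^{\mathbb Z^D}$ and $\iota\in\{0,1\}$, the phase is

$$\theta_\iota(z)=\phi(z')+\iota z_4/\ell,\qquad\phi(z')=\sum_{j\in\mathbb Z^D}\xi_j\,\chi(z'/\ell-j).$$

Let $\omega$ be the first positive zero of the Bessel function $J_0$, so that $\int_0^{2\pi}e^{i\omega\sin\theta}d\theta=0$. For each $y$, the function

$$g_0(y,\theta)=\sin(y+\omega\sin\theta)$$

then has mean zero in $\theta$. Let $g_{k+1}$ be the periodic antiderivative of $g_k$ in $\theta$ with mean zero. Define polynomials by $Q_0=1$ and $Q_{k+1}(y)=4yQ_k(y)-Q_k'(y)$, and set

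$$G(z_3,z_4,\theta)=2\delta\ell^2\sum_{k=0}^{d-1}(2\ell)^kQ_k(z_4)\,g_{k+2}(z_3/h,\theta).$$

**Model $(\iota,\xi)$** is the process $\Phi_\iota^\xi(Z)$, where $\Phi^\xi_\iota$ is given by (3) with

$$\psi=\chi(z/R)\,G(z_3,z_4,\theta_\iota(z)),\qquad u=\chi(z/R)\,h\omega\sin\theta_\iota(z),$$

$$c(y)=c_\iota(y)=\iota\,\delta\sin(y/h)\,\chi_0\big(y/(2R)\big).$$

In the next three propositions, $\kappa$ is small enough and $M,n$ are large enough, in terms of $\alpha,d,q$ only.

**Proposition 4.** *All models $(\iota,\xi)$ belong to $\mathcal C$ under choice (I), and to $\mathcal C^q$ under choice (II).*

Let $\bar P_\iota$ be the law of the sample of model $(\iota,\xi)$ when the $\xi_j$ are independent, uniform on $[0,2\pi)$, and independent of $Z$.

**Proposition 5.** *Under either choice, the total variation distance between $\bar P_0$ and $\bar P_1$ is at most $1/2$.*

In these models, all components of the drift except $b_2$ and $b_3$ are additive. Under choice (I), these two exceptions can be removed.

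**Proposition 6.** *Fix $n,\Delta,\iota,\xi$ and take choice (I). There is a sequence of models in $\mathcal C^{add}$, all with $b_1(x)=-x_1+x_2+c_\iota(x_3)$, whose sample laws converge in total variation to that of model $(\iota,\xi)$.*

### 5.3 Comments

The models of Proposition 6 have large Lipschitz constants, and those used for Theorem 3 have two non-additive components. Our results do not decide the behaviour of $\mathscr R(\mathcal C^{add}\cap\mathcal C^q)$ below the critical value of $a$. We do not claim that the exponent in Theorem 3 is optimal. Below the critical value, Corollary 1 identifies the exponent only in the limit $d\to\infty$. Finally, unlike the penalized estimator of Schmisser (2013), $\hat b$ uses the value of $\alpha$.

## 6 Proofs

### 6.1 Proof of Proposition 1

(i) We use the decomposition of Lyons and Zheng (1988). Let $\mathcal L$ be the generator of $X$, and let $f\in C^2$ have bounded first and second derivatives. By reversibility, the two variables

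$$U^\pm=\pm\big(f(X_t)-f(X_0)\big)-\int_0^t\mathcal Lf(X_s)ds$$

have the same law. Moreover $f(X_t)-f(X_0)=(U^+-U^-)/2$, and $U^+$ is the value of a martingale with bracket $\int_0^t\langle A\nabla f,\nabla f\rangle(X_s)ds$. This gives the first bound, which extends to Lipschitz $f$ by mollification. For $f(x)=x_i$ the bracket is at most $Mt$, and the exponential martingale inequality gives the second bound.

(ii) Let $U$ depend on the path before time $s$ and $V$ on the path after time $s+t$, one of them being centred. The Markov property and Assumption 2(iii), applied to each coordinate, give

$$|\mathbb E\langle U,V\rangle|\le e^{-t/M}(\mathbb E|U|^2\,\mathbb E|V|^2)^{1/2}.$$

Summing the covariances yields the first bound.

For the second, centre the $\zeta_k$ and expand the fourth power. A term with ordered indices $k_1\le\dots\le k_4$ is linear in its first factor and in its last one. It is therefore at most

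$$C\sup|F|^4\exp\{-\Delta\max(k_2-k_1,\,k_4-k_3)/M\}.$$

These terms add up to at most $C\sup|F|^4n^2/\Delta^2$, and we divide by $n'^4$. □

### 6.2 Proof of Proposition 2

Write $f=f_0+\sum_jf_j(x_j)$ with $f_0$ constant and $\int_0^1f_j=0$. Then $\|f\|^2=f_0^2+\sum_j\int_0^1f_j^2$. Let $I$ be a cell and $I'$ its enlargement by $1/N$ on each side. By equivalence of norms and scaling, a polynomial $P$ of degree at most $r$ satisfies

$$\sup_{I'}P^2\le CN\int_IP^2,\qquad\int_{I'}P'^2\le CN^2\int_IP^2.$$

Both inequalities follow, since the marginals of $\pi$ are bounded by Assumption 2(ii).

To obtain $f_N$, interpolate each $b_{1,j}$ at $r+1$ equidistant points of each cell, endpoints included. Interpolation reproduces the Taylor polynomial of degree $r-1$, so the error on $I'$ is at most $CN^{-\alpha}$. □

### 6.3 Proof of Proposition 3

Let $x=(1-z)/(1+z)$ and $\sigma_k=\sum_{i\le k}x^{2i}/(2i+1)$. Since $-\ln z=2x\sigma_\infty$,

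$$p(z)\frac{1-z}{-\ln z}=w(z)\frac{\sigma_J}{\sigma_\infty}.$$

Now $0\le\sigma_\infty-\sigma_J\le x^{m}\sigma_\infty$, and $w(z)x^m=((1-z)/2)^m\le2^{-m}$. This proves the second claim.

For the first, consider the polynomial $((1-z)/2)^{2i}((1+z)/2)^{2J-2i}$. For $i\in\{0,J\}$, its coefficients have $\ell^1$ norm 1. On the unit circle, $|(1-z)/2|^2+|(1+z)/2|^2=1$, so the binomial formula bounds its modulus by $\binom Ji^{-1}$. For $0<i<J$, the Parseval and Cauchy–Schwarz inequalities then bound the $\ell^1$ norm by $\sqrt{2J+1}/J$. Hence

$$\sum_j|p_j|\le2+\frac{\sqrt{2J+1}}J\sum_{i=1}^J\frac1{2i+1}\le C.\qquad\square$$

### 6.4 Proof of Theorem 1

If $N=0$ or $m\Delta>1$, then $\Delta\ge1/C$, and the result follows from $\|b_1\|\le C$. Otherwise $m\le1/\Delta\le n/2$, so Proposition 1(ii) applies. With $\tau=m\Delta$, we have

$$\tau N^2\le\frac{2\alpha+3}{C_1^2\lambda}. \tag{5}$$

*The matrix.* Let $|v|=1$ and $f=v^*\mathbf s$. The $w_j$ are nonnegative and sum to 1. By Propositions 1(i) and 2,

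$$v^*\mathbb E\hat\Gamma v=\int_Kf^2\pi+\sum_jw_j\mathbb E\big[(f\mathbb 1_K)(X_0)\big(f(X_{j\Delta})-f(X_0)\big)\big]\ge\frac1M-C\sqrt\tau N.$$

For $C_1$ large, (5) shows that the smallest singular value of $\mathbb E\hat\Gamma$ is at least $1/(2M)$. Each summand of $\hat\Gamma$ has Frobenius norm at most $CN$. Let $\Omega_n$ be the event that the smallest singular value of $\hat\Gamma$ is at least $1/(4M)$. The fourth moment bound and $N^3\le T$ give

$$\mathbb P(\Omega_n^c)\le CN^4/T^2\le CN/T. \tag{6}$$

*The variance.* Write $f_N=v_N^*\mathbf s$. On $\Omega_n$ we have $\|\hat b-f_N\|\le4M|\hat y-\hat\Gamma v_N|$. By (1),

$$\hat y-\hat\Gamma v_N=\sum_jp_j\nu_j+\bar\zeta,$$

where

$$\nu_j=\frac1{n'\Delta}\sum_k\mathbf s_K(X_{k\Delta})\int_{(k+j)\Delta}^{(k+j+1)\Delta}(\Sigma(X_t)dW_t)^1$$

and $\bar\zeta$ is the average of the vectors

$$\zeta_k=\mathbf s_K(X_{k\Delta})\Big[\sum_j\frac{p_j}\Delta\int_{(k+j)\Delta}^{(k+j+1)\Delta}b_1(X_t)dt-\sum_jw_jf_N(X_{(k+j)\Delta})\Big].$$

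Each $\nu_j$ is a sum of martingale increments, so $\mathbb E|\nu_j|^2\le CN/T$. Since $\sum_j|p_j|\le C$, we also have $\mathbb E|\zeta_0|^2\le CN$. Therefore

$$\mathbb E|\hat y-\hat\Gamma v_N|^2\le CN/T+C|\mathbb E\zeta_0|^2. \tag{7}$$

*The bias.* First replace $f_N$ by $b_1$ in the bracket defining $\zeta_0$. The conditional expectation of that bracket given $X_0$ is

$$\Big(p(P_\Delta)\,\frac1\Delta\int_0^\Delta P_t\,dt-w(P_\Delta)\Big)b_1(X_0).$$

The semigroup is selfadjoint. By the spectral theorem and Proposition 3, this variable has $L^2$ norm at most $2^{-m}\|b_1\|_\pi\le C\Delta^{\alpha/2}$.

The replacement is controlled by Propositions 1(i) and 2 and the Cauchy–Schwarz inequality. For $j\le m$,

$$\mathbb E\big[\mathbb 1_K(X_0)(b_1-f_N)^2(X_{j\Delta})\big]\le CN^{-2\alpha}+Ce^{-1/(4M\tau N^2)}.$$

By (5), the last term is at most $C\Delta^\alpha$ for $C_1$ large. As $\mathbb E(v^*\mathbf s_K(X_0))^2\le M$ for every unit vector $v$, we get $|\mathbb E\zeta_0|^2\le C(N^{-2\alpha}+\Delta^\alpha)$.

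With (6) and (7), the risk is at most $C(N^{-2\alpha}+N/T+\Delta^\alpha)$. The choice of $N$ concludes the proof. □

### 6.5 Proof of Proposition 4

We have $h\le\ell\le1$ and $R\le1/\ell$. The derivatives of order $k\ge1$ of $\theta_\iota$ are bounded by $C_k\ell^{-k}$. On $[-2R,2R]$, the polynomials $\ell^kQ_k$, $k\le d$, are bounded together with their derivatives. So the derivatives of order $k\ge0$ of $u$, $\psi$ and $c(z_3+u)$ are bounded respectively by

$$C_kh\ell^{-k},\qquad C_k\delta\ell^2h^{-k},\qquad C_k\delta h^{-k}.$$

Outside $[-2R,2R]^d$, the map $\Theta$ depends on $z_3$ only, and it vanishes for $|z_3|\ge4R$. Thus the first order coefficients of $L$ contribute at most a factor $CR$. It follows that

$$|\nabla^k\Theta|\le C_k\mu_k,\qquad|\nabla^kL\Theta|\le C_k\mu_{k+2},\qquad\text{where }\mu_k=h\ell^{-k}+\delta\ell^2h^{-k-2}.$$

The constants do not depend on $\kappa,n,\Delta,\xi$. We have $\mu_k\le2\kappa$ for $k\le1$ under (I), and for $k\le q+2$ under (II).

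For $\kappa$ small, $|\Theta|\le1/4$ and the operator norm of $\nabla\Theta$ is at most $1/4$. Hence $\Phi$ is a smooth diffeomorphism, and

$$b=-Bx+(B\Theta+L\Theta)\circ\Phi^{-1},\qquad\Sigma=(\nabla\Phi\,\Sigma_0)\circ\Phi^{-1},\qquad\pi=\frac{\gamma}{\det\nabla\Phi}\circ\Phi^{-1}. \tag{8}$$

Reversibility and the spectral gap are preserved by $\Phi$, and $\langle Bx,x\rangle\ge|x|^2/2$. So (8) gives Assumption 1, and Assumption 2 with a constant depending only on $d$. Assumption 3 follows from (4) and $|c_\iota|_\alpha\le C\delta h^{-\alpha}\le C$. Under (II), the bounds on $\mu_k$ and (8) also give the conditions defining $\mathcal C^q$. □

### 6.6 Proof of Proposition 5

*Comparison of the two maps.* On the cube $(-R,R)^d$, all cut-offs at scale $R$ equal 1. There, $c_\iota(z_3+u)=\iota\delta g_0(z_3/h,\theta_\iota)$. The chain rule gives

$$L\psi=L_{34}G+\tfrac12|\nabla\phi|^2\partial_\theta^2G+(L\phi)\,\partial_\theta G+\iota\,\mathcal DG,$$

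evaluated at $(z_3,z_4,\theta_\iota(z))$. Here $L_{34}$ is $L$ acting on $(z_3,z_4)$ with $\theta$ frozen, and

$$\mathcal D=\frac1{2\ell^2}\partial_\theta^2+\frac1\ell(\partial_4-4z_4)\partial_\theta .$$

By the definition of $Q_k$, the sum $\mathcal DG$ telescopes:

$$\mathcal DG=\delta\sum_{k=0}^{d-1}\big[(2\ell)^kQ_kg_k-(2\ell)^{k+1}Q_{k+1}g_{k+1}\big]=\delta g_0-\delta(2\ell)^dQ_dg_d .$$

The term $\iota\delta g_0$ cancels $c_\iota(z_3+u)$ in (3). Consequently, on the cube,

$$\Phi^\xi_\iota(z)=F\big(z,\theta_\iota(z),\nabla\phi(z'),\nabla^2\phi(z')\big)-\iota\,\eta^\xi(z)e_2. \tag{9}$$

The function $F$ depends neither on $\iota$ nor on $\xi$, and it is $2\pi$-periodic in the phase. The remainder

$$\eta^\xi(z)=\delta(2\ell)^dQ_d(z_4)\,g_d(z_3/h,\theta_1(z))\,\mathbb 1_{|z_4|\le R}$$

does not depend on $(z_1,z_2)$, and $|\eta^\xi|\le C\ell^{d/2}\le1$.

*Separation of the observations.* Write $Z_k$ for $Z_{k\Delta}$. Let $E$ be the event that $|Z_k|_\infty<R-1$ for all $k\le n$, and $|Z_k'-Z_l'|_\infty>3\ell$ for all $k<l\le n$. Given $Z'_k$, the density of $Z'_l$ is at most $C\Delta^{-D/2}$. Since $R^2\ge n^{2/D}$,

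$$\mathbb P(E^c)\le Cne^{-R^2/C}+Cn^2(\ell/\sqrt\Delta)^D\le1/4$$

for $\kappa$ small and $n$ large.

*Coupling.* On $E$, let $j_k\in\mathbb Z^D$ be a lattice point nearest to $Z_k'/\ell$. The points $j_k$ are distinct. The function $\chi(\cdot/\ell-j_k)$ equals 1 near $Z'_k$ and vanishes near every other $Z'_l$. Define

$$\tilde\xi_{j_k}=\xi_{j_k}+Z^4_k/\ell\pmod{2\pi},\qquad k=0,\dots,n,$$

and leave the other coordinates unchanged. On $E^c$, put $\tilde\xi=\xi$.

Given $Z$, the coordinates of $\tilde\xi$ are again independent and uniform. Thus $\tilde\xi$ is independent of $Z$, and $(\Phi_0^{\tilde\xi}(Z_k))_k$ has law $\bar P_0$.

On $E$, passing from $\xi$ to $\tilde\xi$ changes $\phi$ near $Z_k'$ by a constant congruent to $Z^4_k/\ell$. The derivatives of $\phi$ at $Z'_k$ do not change. By (9),

$$\Phi_0^{\tilde\xi}(Z_k)=\Phi_1^\xi(Z_k)+\eta^\xi(Z_k)e_2=\Phi_1^\xi\big(Z_k+\eta^\xi(Z_k)e_2\big). \tag{10}$$

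The last equality holds because $\Theta$ does not depend on $z_2$ in the cube.

*The remaining shift.* Condition on $\xi$ and on $Z^3,\dots,Z^d$. The shift in (10) is then a deterministic translation of two independent Gaussian autoregressions, the samples of $Z^1+Z^2$ and of $Z^2$. Their initial values and innovations have variances at least $\Delta/C$, and each is translated by at most $2\sup|\eta^\xi|$. The Kullback divergence caused by the shift is therefore at most $Cn\ell^d/\Delta\le C/n$.

By (10) and the Pinsker inequality, the distance between $\bar P_0$ and $\bar P_1$ is at most $1/4+Cn^{-1/2}$. □

### 6.7 Proof of Proposition 6

We obtain the non-additive part of the drift as the mean of a product of two oscillations. One is placed in an additive drift and the other in the stationary density. The error is then absorbed by a symmetric matrix field. This scheme is borrowed from convex integration (see De Lellis and Székelyhidi (2013)).

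We need two lemmas, proved in the Appendix. A vector field is called *rigid* if it has the form $v(x)=\Omega x+v_0$ with $\Omega$ antisymmetric.

**Lemma 1.** *Let $U$ be an open ball. Let $\mathbf g_\varepsilon\in C_c^\infty(U,\mathbb R^d)$ be uniformly bounded, orthogonal in $L^2$ to all rigid fields, and tend to 0 as distributions. Then there are symmetric matrix fields $H_\varepsilon\in C_c^\infty(U)$ with $\operatorname{div}H_\varepsilon=\mathbf g_\varepsilon$ and $\sup|H_\varepsilon|\to0$.*

**Lemma 2.** *Let $Z^{(\nu)}$ be stationary reversible diffusions whose drifts and diffusion matrices $A_\nu$ are smooth and equal to those of $Z$ outside a compact set. Let $\gamma_\nu$ be their densities. If $\gamma_\nu/\gamma\to1$ and $A_\nu\to A_0$ uniformly, then their spectral gaps tend to 1. For fixed $n$ and $\Delta$, their sample laws tend to that of $Z$ in total variation.*

In this proof, $O(\cdot)$ refers to $\varepsilon\to0$ with everything else fixed. We write $c=c_\iota$, and $(b,A,\pi)$ for the characteristics of model $(\iota,\xi)$.

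*An oscillating additive drift.* For $\Lambda\ge1$, set

$$u_\varepsilon=-2\Lambda\varepsilon^2\chi_0\Big(\frac{z_3}{3R}\Big)\cos\frac{z_3}\varepsilon,\qquad\psi_\varepsilon=\frac{\Lambda\varepsilon^4}4\chi_0\Big(\frac{z_3}{3R}\Big)\cos\frac{2z_3}\varepsilon .$$

Let $a^\varepsilon$ be the drift obtained from (3) with $(\psi_\varepsilon,u_\varepsilon,c)$, and $a^0$ the drift obtained with $(0,0,c)$. In both cases $\Theta$ depends on $z_3$ only. By (8), $a^\varepsilon(x)+Bx$ is a smooth function of $x_3$, which vanishes for $|x_3|>7R$. In particular $a^\varepsilon$ is additive, and its first component is (4).

The leading terms of $Lu_\varepsilon$ and $L^2\psi_\varepsilon$ come from differentiating the cosines. Moreover $L[c(z_3+u_\varepsilon)]=Lc+c'Lu_\varepsilon+O(\varepsilon)$ and $x_3=z_3+O(\varepsilon^2)$. Hence, for $|x_3|\le3R$,

$$a^\varepsilon=a^0+\Lambda\cos\frac{2x_3}\varepsilon\,e_2+\Lambda\cos\frac{x_3}\varepsilon\,\big(e_3-c'(x_3)e_2\big)+O(\varepsilon). \tag{11}$$

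Next let $\Phi^\varepsilon$ be given by (3) with $(\psi+\psi_\varepsilon,u+u_\varepsilon,c)$. The difference $\Phi^\varepsilon-\Phi^\xi_\iota$ tends to 0 in $C^1$ and is bounded in $C^2$. So $\Phi^\varepsilon$ is a diffeomorphism for small $\varepsilon$. Let $(b^\varepsilon,A^\varepsilon,\pi^\varepsilon)$ be the characteristics of $\Phi^\varepsilon(Z)$. They satisfy Assumption 2 with a constant depending only on $d$. On compact sets, $b^\varepsilon$ stays bounded and $(A^\varepsilon,\pi^\varepsilon)\to(A,\pi)$ uniformly.

Outside $[-3R,3R]^d$ we have $b^\varepsilon=a^\varepsilon$ and $b=a^0$. Thus $f=b-a^0$ is smooth and supported in that cube. Only $f_2$ and $f_3$ can be nonzero.

*An oscillating density.* Put

$$\rho^0_\varepsilon(x)=\frac{2\pi(x)}\Lambda\Big[\big(f_2(x)+c'(x_3)f_3(x)\big)\cos\frac{2x_3}\varepsilon+f_3(x)\cos\frac{x_3}\varepsilon\Big].$$

By (11), $a^\varepsilon\rho_\varepsilon^0\to f\pi$ and $a^\varepsilon\pi^\varepsilon\to a^0\pi$ as distributions. Also $b^\varepsilon\pi^\varepsilon=\frac12\operatorname{div}(A^\varepsilon\pi^\varepsilon)\to b\pi$. Therefore

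$$\mathbf g^0_\varepsilon=a^\varepsilon(\pi^\varepsilon+\rho_\varepsilon^0)-b^\varepsilon\pi^\varepsilon$$

tends to 0 as a distribution. It is smooth, uniformly bounded and supported in $[-3R,3R]^d$.

*Orthogonality to rigid fields.* Fix a nonzero function $\chi_1\ge0$ in $C_c^\infty(\{x_3>7R\})$. On rigid fields, the quadratic form

$$v\mapsto\int\chi_1\langle Bx,v(x)\rangle^2dx$$

is positive definite. Indeed, if it vanishes, the polynomial $\langle Bx,\Omega x+v_0\rangle$ is zero, which forces $v_0=0$. Polarizing on eigenvectors $y_1,\dots,y_d$ of $B$, with eigenvalues $1,\dots,d$, gives $(i-j)\langle y_i,\Omega y_j\rangle=0$. Hence $\Omega=0$.

Since $a^\varepsilon=-Bx$ on the support of $\chi_1$, there is a unique rigid field $v_\varepsilon$ such that, with

$$\rho_\varepsilon=\rho_\varepsilon^0+\chi_1\langle Bx,v_\varepsilon\rangle,\qquad\mathbf g_\varepsilon=a^\varepsilon(\pi^\varepsilon+\rho_\varepsilon)-b^\varepsilon\pi^\varepsilon,$$

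the field $\mathbf g_\varepsilon$ is orthogonal to all rigid fields. Moreover $v_\varepsilon\to0$. Lemma 1, applied in a fixed large ball, provides $H_\varepsilon$.

*The additive model.* Define

$$\tilde\pi=\frac{\pi^\varepsilon+\rho_\varepsilon}{\int(\pi^\varepsilon+\rho_\varepsilon)},\qquad\tilde A=\frac{A^\varepsilon\pi^\varepsilon+2H_\varepsilon}{\pi^\varepsilon+\rho_\varepsilon}.$$

Let $\Lambda\to\infty$, with $\varepsilon=\varepsilon(\Lambda)\to0$ fast enough. Then $\rho_\varepsilon$ and $H_\varepsilon$ tend to 0 uniformly. Their supports lie in a fixed ball, on which $\pi^\varepsilon$ stays bounded below. So $\tilde\pi/\pi^\varepsilon\to1$ and $\tilde A-A^\varepsilon\to0$ uniformly on $\mathbb R^d$.

By construction, $\operatorname{div}(\tilde A\tilde\pi)=2a^\varepsilon\tilde\pi$. For $\Lambda$ large, the diffusion $\tilde X$ with drift $a^\varepsilon$, coefficient $\tilde A^{1/2}$ and initial density $\tilde\pi$ thus satisfies Assumptions 1, 2(i), 2(ii) and 3, with a constant depending only on $\alpha$ and $d$.

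Lemma 2 applies to $(\Phi^\varepsilon)^{-1}(\tilde X)$. It gives Assumption 2(iii), so $\tilde X$ belongs to $\mathcal C^{add}$. It also shows that the distance between the sample laws of $\tilde X$ and of $\Phi^\varepsilon(Z)$ tends to 0. Finally, $\Phi^\varepsilon\to\Phi^\xi_\iota$ in $C^1$, so the sample density of $\Phi^\varepsilon(Z)$ converges pointwise to that of model $(\iota,\xi)$. The Scheffé lemma concludes. □

### 6.8 Proof of Theorems 2 and 3

On $K$, we have $|b_1|\le2dM$ throughout $\mathcal C$. We may therefore restrict attention to estimators with the same bound, and the loss is then bounded. The risk of such an estimator at model $(\iota,\xi)$ is at most its maximal risk over the relevant class. For $\mathcal C^q$ and choice (II), this follows from Proposition 4. For $\mathcal C^{add}$ and choice (I), it follows from Proposition 6.

By (4), the target depends on $\iota$ only, and the two targets differ by $c_1(x_3)$. For any value of the estimator, the two losses add up to at least $\|c_1\|^2/2\ge\delta^2/8$. Averaging over $\iota$ and $\xi$, and using Proposition 5, we find that the maximal risk is at least

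$$\frac{\delta^2}{16}\int\min(d\bar P_0,d\bar P_1)\ge\frac{\delta^2}{32}.$$

Since $\ell^2=\kappa^2\Delta n^{-4/D}$, this proves Theorem 3 and gives the second term of Theorem 2.

The first term is classical (see Hoffmann (1999), Oga and Koike (2024)). We check it in our class. Let $N=\lceil T^{1/(2\alpha+1)}\rceil$ and fix a nonzero $g\in C_c^\infty(0,1)$. For $\sigma\in\{0,1\}^N$, take $A=I$, $b_j(x)=-x_j$ for $j\ge2$, and

$$b_1(x)=-x_1+\kappa N^{-\alpha}\sum_{k=0}^{N-1}\sigma_kg(Nx_1-k).$$

The stationary densities lie within a fixed factor of one Gaussian density, so they satisfy a common Poincaré inequality. These models thus belong to $\mathcal C^{add}$.

Changing one coordinate of $\sigma$ changes $b_1$ by $\kappa^2N^{-2\alpha-1}\int g^2$ in squared norm. By the Girsanov theorem, the Kullback divergence between the two path laws on $[0,T]$ is at most

$$C\kappa N^{-\alpha-1}+C\kappa^2TN^{-2\alpha-1}\le C\kappa,$$

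where the first term accounts for the initial law. For $\kappa$ small, the Assouad lemma (Tsybakov (2009), Theorem 2.12) gives a risk of at least $N^{-2\alpha}/C$. □

## A Additional proofs

### A.1 Proof of Lemma 1

Fix $p\in(d,\infty)$. The Bogovskii operator $\mathcal B$ (Galdi (2011), Section III.3) is a linear map from functions of $C_c^\infty(U)$ with integral zero to $C_c^\infty(U,\mathbb R^d)$. It satisfies $\operatorname{div}\mathcal Bf=f$ and $\|\mathcal Bf\|_{W^{k+1,p}}\le C_{U,k,p}\|f\|_{W^{k,p}}$ for $k\ge0$. We combine it with the classical Belinfante symmetrization.

Let $\mathbf g\in C_c^\infty(U,\mathbb R^d)$ be orthogonal to rigid fields. Its components have integral zero, so we may set $E_{ij}=(\mathcal Bg_i)_j$. Integrating by parts,

$$\int(E_{ij}-E_{ji})=\int(x_ig_j-x_jg_i)=0.$$

We may therefore set $F_{ijk}=\big(\mathcal B\frac{E_{ij}-E_{ji}}2\big)_k$, which is antisymmetric in $(i,j)$. The field

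$$H_{ij}=\frac{E_{ij}+E_{ji}}2+\sum_k\partial_k(F_{ikj}+F_{jki})$$

is symmetric. We have

$$\sum_{j,k}\partial_j\partial_kF_{jki}=0,\qquad\sum_{j,k}\partial_j\partial_kF_{ikj}=\frac12\sum_k\partial_k(E_{ik}-E_{ki}),$$

so $\operatorname{div}H=\mathbf g$.

The map $\mathbf g\mapsto H$ is linear and bounded from $L^p$ to $W^{1,p}$. Since $\mathbf g_\varepsilon\to0$ weakly in $L^p$, we get $H_\varepsilon\to0$ weakly in $W^{1,p}(U)$. The embedding of this space in $C(\bar U)$ is compact, so the convergence is uniform. □

### A.2 Proof of Lemma 2

The Dirichlet forms $\mathcal E_\nu(f,f)=\frac12\int\langle A_\nu\nabla f,\nabla f\rangle\gamma_\nu$ have the same domain $H^1(\gamma)$ as the form $\mathcal E$ of $Z$. The forms and the $L^2$ norms agree up to factors $1+o(1)$. By the min–max principle, the eigenvalues satisfy $\lambda_{j,\nu}=(1+o(1))\lambda_j$, uniformly in $j$. This gives the convergence of the gaps.

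Let $k_\nu$ be the density of $(Z^{(\nu)}_0,Z^{(\nu)}_\Delta)$ with respect to $\gamma_\nu\otimes\gamma_\nu$, and define $k$ likewise for $Z$. Since $\sum_je^{-t\lambda_j}<\infty$ for all $t>0$,

$$\|k_\nu\|^2_{L^2(\gamma_\nu\otimes\gamma_\nu)}=\sum_je^{-2\Delta\lambda_{j,\nu}}\longrightarrow\sum_je^{-2\Delta\lambda_j}=\|k\|^2_{L^2(\gamma\otimes\gamma)}. \tag{12}$$

Take $f\in C_c^\infty$. Let $f_t$ and $f_t+y_t$ be its images under the semigroups of $Z$ and $Z^{(\nu)}$. Then $y_0=0$ and

$$\frac12\frac d{dt}\int y_t^2\gamma_\nu=-\mathcal E_\nu(y_t,y_t)-(\mathcal E_\nu-\mathcal E)(f_t,y_t)-\int(Lf_t)\,y_t\,(\gamma_\nu-\gamma).$$

By the Young inequality, the first two terms add up to at most $o(1)\mathcal E(f,f)$. The third is at most $o(1)\sup|Lf|\sup|f|$. Hence $y_\Delta\to0$ in $L^2(\gamma)$.

The $k_\nu$ are bounded in $L^2(\gamma\otimes\gamma)$, so it follows that $k_\nu\to k$ weakly in that space. By (12) their norms converge, and the convergence is strong. The law of two consecutive observations thus converges in total variation. By stationarity and the Markov property, the distance between the laws of $n+1$ consecutive observations is at most $2n+1$ times that distance. □
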